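# When Does Dual-Side Low-Rank Compression Save Communication? A Sharp Threshold for FedDLR

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning with dual-side low-rank compression (FedDLR), the clients and the server each truncate the model so as to keep a fixed share of its energy. The size of a message is therefore an outcome of training. We ask whether a low-rank optimum guarantees low-rank messages, and whether compression at the server can increase the total communication. For strongly convex least squares with a common rank-$r$ minimizer and a small truncation tolerance, we find the exact threshold. Below it, all messages eventually have rank $O(r)$, whatever the dimension. Above it, a client can be forced to upload a matrix of rank proportional to the dimension in every round. With one local step, the critical condition number is $2.2019\ldots$ for FedDLR and $3$ when the server does not compress. Between these values, server compression can raise the cost per round of an $n\times n$ model from $O(n)$ to $\Omega(n^2)$. We also determine the worst-case error floor, with its exact leading constant, for every condition number and every number of local steps.

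## I. Introduction

Federated learning (FL) trains a shared model on data that remain with the clients [1]. Its main expense is often the repeated transmission of that model. Since trained weight matrices tend to be close to low rank, it is natural to transmit low-rank factors instead.

Qiao *et al.* [2] proposed FedDLR, which applies an energy-based truncated singular value decomposition (TSVD) before every upload and again before every broadcast. Adapting an argument of Xu *et al.* [3], they argued that the transmitted ranks cannot increase. Their hypothesis [2, Assumption 4] is that every local update is smaller than the truncation tolerance. This is a property of the trajectory, and they checked it by experiment. It does not say which learning problems lead to small messages, or whether the second compression always saves communication.

Other analyses do not settle these questions. Gradient methods with compressed iterates were studied in [4], [5] for unbiased compressors. Recent work on bidirectional compression [6] and tight analyses of error feedback [7] concern algorithms with memory, which FedDLR lacks. Hard thresholding is well understood when the rank or sparsity is prescribed [8]–[10], including in FL [11], but then the message size is an input. For adaptive ranks, the closest results come from numerical analysis. They obtain near-optimal ranks by recompressing coarsely after the error has been reduced [12], [13], or by using soft thresholding [14], [15]. These are sufficient conditions for specially designed iterations, and they involve no averaging of separately truncated matrices.

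In this paper, we analyze FedDLR without modifying it. We first prove a sharp inequality for the operation "truncate, average, truncate again." It yields the exact worst-case error floor and the exact boundary between dimension-free and dense uploads. The boundary depends only on the curvature of the losses, the learning rate, the number of local steps and the ratio of the two tolerances. Every increase in the server's tolerance strictly shrinks the safe region. To our knowledge, no such boundary was previously known, even for compression at the clients alone.

Section II describes the model, and Section III states the results. Section IV gives numerical values and an example that can be checked by hand. Section V concludes, and the proofs are in the Appendix.

## II. System Model and Algorithm

We describe the learning problem first and then the compression rule. The Frobenius and nuclear norms are denoted by $\|\cdot\|$ and $\|\cdot\|_*$. We write
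$$\operatorname{tail}_j(X)=\Big(\sum_{i>j}\sigma_i(X)^2\Big)^{1/2}.$$
By the Eckart–Young–Mirsky theorem, this is the distance from $X$ to the matrices of rank at most $j$.

### A. Federated Learning System

There are $K$ clients. In round $t$, client $k$ receives $W_t\in\mathbb R^{m\times n}$, takes $R$ gradient steps with learning rate $\eta$, and obtains $X_t^k$.

Fix $0<\mu<L$ and $0<\eta\le 1/L$, and let $\kappa=L/\mu$. A *least-squares instance* consists of losses
$$f^k(W)=\tfrac12\langle W-W^\star,H_k(W-W^\star)\rangle,$$
where each $H_k$ is a self-adjoint operator on $\mathbb R^{m\times n}$ with spectrum in $[\mu,L]$. Local training then gives
$$X_t^k=W^\star+A_k(W_t-W^\star),\qquad A_k=(I-\eta H_k)^R. \tag{1}$$
Define $c$ and $s$ by
$$c+s=(1-\eta\mu)^R,\qquad c-s=(1-\eta L)^R. \tag{2}$$
As $H_k$ varies, $A_k$ ranges over all self-adjoint operators with $\|A_k-cI\|_{\rm op}\le s$.

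### B. FedDLR with Two Tolerances

For $0\le\epsilon<1$, let $C_\epsilon(X)$ be a TSVD of $X$ with the smallest rank $j$ such that $\operatorname{tail}_j(X)\le\epsilon\|X\|$. This is the rule of [2] with energy threshold $e=1-\epsilon^2$. Ties between singular values may be broken arbitrarily.

For $\epsilon\in(0,1)$ and $0\le\theta<1/\epsilon$, we study
$$Y_t^k=C_\epsilon(X_t^k),\qquad \bar Y_t=\frac1K\sum_{k=1}^KY_t^k,\qquad W_{t+1}=C_{\theta\epsilon}(\bar Y_t). \tag{3}$$
The uploads are the $Y_t^k$, and the broadcast is $W_{t+1}$. A message of rank $j$ costs $j(m+n)$ parameters.

*Remark 1:* The case $\theta=1$ is FedDLR as proposed in [2]. The case $\theta=0$ is *client-side compression*, in which the server broadcasts the exact average in factored form.

## III. Theoretical Analysis

We first determine how far the two truncations can hold the model from the optimum. We then show how this distance governs the message size.

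### A. Convergence Analysis

Our upper bounds need only the following property of local training.

**Assumption 1.** There are a matrix $W^\star$ of rank $r\ge1$ and constants $c\ge0$, $s>0$, $\zeta\ge0$ with $c+s<1$ such that, for all $t$ and $k$,
$$\|X_t^k-Z_t\|\le s\|W_t-W^\star\|+\zeta\|W^\star\|,\qquad Z_t=cW_t+(1-c)W^\star .$$

Least-squares instances satisfy this with (2) and $\zeta=0$. More generally, a $\mu$-strongly convex and $L$-smooth loss minimized at $W^\star$ satisfies
$$\big\|\nabla f(W)-\tfrac{L+\mu}{2}(W-W^\star)\big\|\le\tfrac{L-\mu}{2}\|W-W^\star\|.$$
By induction on the steps, such losses satisfy Assumption 1 with $c=(1-\eta(L+\mu)/2)^R$ and $s=(1-\eta\mu)^R-c$. For $R=1$, these values agree with (2). The term $\zeta$ allows for bounded gradient noise, and for local minimizers that are only close to a common low-rank matrix.

For $\nu>0$, define
$$\Phi_\theta(\nu)=\min_{0<w<1}\left[\frac{\theta}{1+w}+\sqrt{\frac{\theta^2}{(1+w)^2}+\frac1{w^2}+\frac{\nu^2}{1-w^2}}\;\right]. \tag{4}$$
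This function measures the error of one round of compression.

**Lemma 1.** *Let $Y^k$ be a TSVD of $X^k$, and let $W$ be a TSVD of $\bar Y=\frac1K\sum_kY^k$. Suppose that, for some matrix $Z$ and all $k$,*
$$\|X^k-Z\|\le\nu\tau,\qquad \|X^k-Y^k\|\le\tau,\qquad\|\bar Y-W\|\le\theta\tau.$$
*Then $\|W-Z\|\le\Phi_\theta(\nu)\,\tau$.*

*Proof:* See Appendix A. ∎

The bracket in (4) diverges at both endpoints, so the minimum is attained. It follows that $\Phi_\theta(\nu)$ is strictly increasing in $\theta$ and $\nu$, while $\Phi_\theta(\nu)/\nu$ is strictly decreasing in $\nu$. In particular, $\Phi_\theta$ is continuous. The minimum of $w^{-2}+\nu^2/(1-w^2)$ is $(1+\nu)^2$, so
$$1+\nu\le\Phi_\theta(\nu)\le1+\nu+2\theta.$$
We may therefore define $\delta\in(0,1)$, a unique $\nu_\star>0$, and $\Psi$ by
$$\delta=\frac{s}{1-c},\qquad \nu_\star=\delta\,\Phi_\theta(\nu_\star),\qquad \Psi=\Phi_\theta(\nu_\star). \tag{5}$$

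**Theorem 1.**

*(a) Suppose that Assumption 1 holds with $\zeta=0$ and that $\Psi\epsilon<1-c$. Then, from every initialization,*
$$\limsup_{t\to\infty}\frac{\|W_t-W^\star\|}{\|W^\star\|}\le\frac{\Psi\epsilon}{1-c-\Psi\epsilon}.$$

*(b) Let $c,s$ be given by (2), and let $\Psi'<\Psi$. There are $K$, $r$ and $\epsilon_0>0$ with the following property. For every $\epsilon\le\epsilon_0$ and $n>r$, some $n\times n$ least-squares instance with a rank-$r$ minimizer, started from $W_0=0$, has relative error at least $\Psi'\epsilon/(1-c)$ in every round.*

*Proof:* See Appendix B for (a) and Appendix D for (b). ∎

*Remark 2:* The worst-case floor is thus $(\Psi+o(1))\epsilon/(1-c)$ as $\epsilon\to0$. For client-side compression, $\Psi=1/(1-\delta)$. For FedDLR, $\Psi$ tends to the golden ratio $(1+\sqrt5)/2$ as $\delta\to0$. Orthogonal truncation errors would give $\sqrt2$, and the triangle inequality gives $2$.

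### B. Communication Overhead

At the worst-case floor, a local model can differ from $Z_t$ by $\delta\Psi=\nu_\star$ times the client's tolerance. If $\nu_\star>1$, the client cannot discard all of this difference, which may be spread over arbitrarily many singular values. Accordingly, define
$$\Gamma(\theta)=\Phi_\theta(1).$$
By (5), $\nu_\star-1$ and $\delta\Gamma(\theta)-1$ have the same sign. The next two theorems show that this sign decides the worst-case cost.

**Theorem 2.** *Suppose that Assumption 1 holds and $\delta\Gamma(\theta)<1$. Put*
$$g=1-c-\Gamma(\theta)s>0,\qquad \Lambda=\left\lceil\frac{2\Gamma(\theta)}{g(1-c)}\right\rceil,$$
*and let $\epsilon\le1/(10\Lambda)$ and $\zeta\le g\epsilon/16$. Then the following hold from every initialization.*

*(a) If $\theta\ge1$, all uploads and broadcasts eventually have rank at most $4\Lambda^2(r+1)$.*

*(b) For every $\theta\ge0$ and all $t\ge t_1$, the uploads have rank at most $Mr$, and hence the broadcast has rank at most $KMr$. Here $M$ depends only on $c,s,\theta$. The time $t_1$ depends only on these parameters, $\epsilon$ and the initial relative error.*

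*Proof:* See Appendix C. ∎

**Theorem 3.** *Let $c,s$ be given by (2), suppose that $\delta\Gamma(\theta)>1$, and let $0<\phi<1-\nu_\star^{-2}$. There are $K$, $r$ and $\epsilon_0>0$ with the following property. For every $\epsilon\le\epsilon_0$ and $n>r$, there is an $n\times n$ least-squares instance with a rank-$r$ minimizer on which, starting from $W_0=0$,*
$$\operatorname{Rank}(Y_t^K)\ge\phi\,(n-r)\qquad\text{for all }t\ge0.$$
*If $\theta>0$, every broadcast $W_1,W_2,\ldots$ on this instance has rank one.*

*Proof:* See Appendix D. ∎

Since $\Gamma(\theta)>\Gamma(0)=2$ for $\theta>0$, the interval in the next statement is never empty.

**Corollary 1.** *Let $c,s$ be given by (2), let $\theta>0$, and suppose that $1/\Gamma(\theta)<\delta<1/2$. For every sufficiently small $\epsilon$, there are least-squares instances with $K$ and $r$ fixed and $n\to\infty$ on which, from $W_0=0$:*

- *dual-side compression transmits $\Omega(n^2)$ parameters in every round;*
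- *client-side compression transmits $O(n)$ parameters per round, counting both directions, after a number of rounds independent of $n$.*

*Proof:* Take the instances of Theorem 3 and apply Theorem 2(b) to them with $\theta=0$. ∎

*Remark 3:* For $R=1$, we have $\delta=(\kappa-1)/(\kappa+1)$ at every learning rate. The safe region is then
$$\kappa<\kappa_c=\frac{\Gamma(\theta)+1}{\Gamma(\theta)-1}.$$
This threshold is also exact for general smooth strongly convex losses with a common low-rank minimizer.

For least squares with any $\kappa$ and $\eta=1/L$, the safe region is $(1-1/\kappa)^R<2/(1+\Gamma(\theta))$. Enough local steps therefore always keep the messages small. The critical number is $R_c\sim\kappa\ln\frac{1+\Gamma(\theta)}2$ as $\kappa\to\infty$.

## IV. Numerical Illustration

This section evaluates the threshold and works through one instance. No simulation is involved.

### A. Values of the Threshold

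Table I is obtained from the one-dimensional minimization (4). On ill-conditioned problems, FedDLR needs about 49% more local steps than client-side compression to guarantee small uploads.

**Table I. Critical parameters, rounded.**

| $\theta$ | $\Gamma(\theta)$ | $\kappa_c$ for $R=1$ | $\lim R_c/\kappa$ for $\eta=1/L$ |
|---|---|---|---|
| 0 (client-side) | 2 | 3 | 0.405 |
| 1/2 | 2.313 | 2.523 | 0.505 |
| 1 (FedDLR) | 2.664 | 2.202 | 0.605 |
| 2 | 3.458 | 1.814 | 0.801 |

### B. An Example with Identical Clients

At larger condition numbers, server compression can do harm even with identical clients and the value $e=0.99$ used in [2]. Let $n\ge102$ and
$$U=\operatorname{diag}(1,0,\ldots,0),\quad B=\operatorname{diag}(0,1,0,\ldots,0),\quad F=\frac{\operatorname{diag}(0,0,1,\ldots,1)}{\sqrt{n-2}}.$$
Take $W^\star=U+0.3B$ and $\eta=R=1$. Give every client the loss
$$f(W)=\tfrac12\|W-W^\star\|^2-\tfrac3{32}\langle W-W^\star,2B-F\rangle^2,$$
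which has $\kappa=16$. One local step from $W$ gives
$$X=U+(0.3-2z)B+zF,\qquad z=\tfrac3{16}\langle W^\star-W,2B-F\rangle .$$
Both $W=0$ and $W=U$ give $X=U+0.075B+0.1125F$. Each client keeps $U+0.075B$ and a fraction $q\in[0.195,0.206]$ of the nonzero entries of $0.1125F$.

Under FedDLR, the average has energy $0.075^2+0.1125^2q<0.01$ outside $U$, so the server broadcasts $U$. From $W_0=0$, the same uploads, of rank above $0.195(n-2)$, are thus repeated forever.

Under client-side compression, the second round has $z=\frac3{16}(4+q)(0.1125)<0.089$. Whenever $0\le z<0.089$, a client discards all of $zF$ and keeps the $B$ component, whose coefficient exceeds $0.122$. The next value of $z$ is then $3z/4$. All messages after the first round therefore have rank two, and $W_t\to W^\star$.

For $n=1002$, FedDLR exchanges $398{,}796$ parameters per client and round and never reaches the optimum. Without the server's compression, the method exchanges $8{,}016$ and converges.

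## V. Conclusion

A low-rank optimum guarantees low-rank uploads in FedDLR when $\delta\Gamma(\theta)<1$, and it does not when $\delta\Gamma(\theta)>1$. Server compression holds the model farther from the optimum, and the resulting larger local updates can make the uploads dense. The results are worst-case statements for strongly convex problems and small tolerances, and the number of clients in the lower bounds depends on the required accuracy. We have not settled the case $\delta\Gamma(\theta)=1$ or the threshold for a fixed number of clients.

## Appendix

Every TSVD of $X$ can be written both as $\Pi X$ and as $X\Pi'$, with orthogonal projectors $\Pi$ and $\Pi'$. We use this throughout, and abbreviate $\Phi=\Phi_\theta$ and $\Gamma=\Gamma(\theta)$.

### A. Proof of Lemma 1

Write $Y^k=\Pi_kX^k$ and $W=\bar Y(I-Q)$ with orthogonal projectors $\Pi_k$ and $Q$. Put
$$N^k=X^k-Z,\qquad T^k=X^k-Y^k,\qquad T=\bar YQ,\qquad G=Z-W.$$
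For each $k$, split $G$ orthogonally as $G_1^k+G_2^k$, where $G_2^k=\Pi_kGQ$. Let $\mathbb E$ denote the average over $k$.

Since $WQ=0$, we have $G_2^k=\Pi_kZQ$. Hence
$$\|G_2^k\|^2=\langle Z,G_2^k\rangle=\langle Y^kQ,G\rangle-\langle N^k,G_2^k\rangle,$$
and averaging gives
$$\mathbb E\|G_2^k\|^2=\langle T,G\rangle-\mathbb E\langle N^k,G_2^k\rangle. \tag{6}$$
Next, $G=\mathbb E(T^k-N^k)+T$. Take the inner product with $G$, subtract (6), and use $\Pi_kT^k=0$. This gives
$$\mathbb E\|G_1^k\|^2=\mathbb E\langle T^k-N^k,G_1^k\rangle. \tag{7}$$

Fix $w\in(0,1)$ and add $(1+w)$ times (7) to (6). Bound the right side using
$$\langle T^k,G_1^k\rangle\le\frac{\tau^2}{2w^2}+\frac{w^2}2\|G_1^k\|^2,$$
$$-\langle N^k,(1+w)G_1^k+G_2^k\rangle\le\frac{\nu^2\tau^2}{2(1-w)}+\frac{1-w}2\Big((1+w)^2\|G_1^k\|^2+\|G_2^k\|^2\Big).$$
After the squared norms are moved to the left, $\mathbb E\|G_1^k\|^2$ and $\mathbb E\|G_2^k\|^2$ both have coefficient $(1+w)/2$. Therefore
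$$\|G\|^2\le\frac{\tau^2}{w^2}+\frac{\nu^2\tau^2}{1-w^2}+\frac{2\theta\tau}{1+w}\|G\|.$$
Solving for $\|G\|$ and minimizing over $w$ proves the lemma. ∎

### B. Proof of Theorem 1(a)

By scaling, assume $\|W^\star\|=1$. Let $D_t=\|W_t-W^\star\|$. Assumption 1 gives $\|X_t^k-W^\star\|\le D_t+\zeta$, so both $\|X_t^k\|$ and $\|\bar Y_t\|$ are at most $1+D_t+\zeta$. Lemma 1 with $Z=Z_t$ yields, for every $\nu>0$,
$$D_{t+1}\le cD_t+\Phi(\nu)\max\Big\{\epsilon(1+D_t+\zeta),\ \frac{sD_t+\zeta}{\nu}\Big\}. \tag{8}$$

Let $\zeta=0$ and take $\nu$ slightly above $\nu_\star$. Then $c+s\Phi(\nu)/\nu<1$ and $c+\epsilon\Phi(\nu)<1$. The right side of (8) is thus a nondecreasing contraction in $D_t$, with fixed point $\Phi(\nu)\epsilon/(1-c-\Phi(\nu)\epsilon)$. This value bounds $\limsup D_t$. Now let $\nu\downarrow\nu_\star$. ∎

### C. Proof of Theorem 2

We keep the normalization above. Put
$$\xi=g\epsilon,\qquad b_t=sD_t+\zeta,\qquad \bar D=\frac{(1+g/4)\Gamma\epsilon}{1-c}.$$

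**Step 1: the deviations fall below the tolerance.** The hypotheses and the inequality $\delta\Gamma\le1-g$ give
$$\bar D+\zeta\le\Lambda\xi\le \frac g{10},\qquad s\bar D+\zeta\le(1-g)\Big(1+\frac g4\Big)\epsilon+\frac{\xi}{16}\le\epsilon-\frac{5\xi}8 .$$
For $\nu=1$, the right side of (8) is a nondecreasing contraction. Its value at $\bar D$ is at most $c\bar D+\Gamma\epsilon(1+g/10)<\bar D$. Hence $D_t\le\bar D$ for all $t\ge t_0$, where $t_0$ depends only on $c,s,\theta,\epsilon,D_0$.

From now on let $t\ge t_0$. Using also $\|\bar Y_t\|\ge\|W_{t+1}\|$, we obtain
$$\|X_t^k-Z_t\|\le b_t\le\epsilon-\tfrac58\xi,\qquad \big|\epsilon\|X_t^k\|-\epsilon\big|\le\tfrac18\xi,\qquad \epsilon\|\bar Y_t\|\ge\epsilon-\tfrac18\xi. \tag{9}$$
Let $Q$ be the orthogonal projector onto the kernel of $W^\star$, so that $I-Q$ has rank $r$. Each of $W_tQ$, $X_t^kQ$, $Y_t^kQ$ and $\bar Y_tQ$ has norm at most $\Lambda\xi$.

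**Step 2: a one-round rank bound.** The following claim adapts the coarsening principle of [12].

*Claim.* If $\operatorname{tail}_j(W_tQ)\le\xi/2$, then every $Y_t^k$ has rank at most $r+j$. If $\theta\ge1$, so does $W_{t+1}$.

To prove it, remove from the range of $Q$ the leading $\min\{j,\operatorname{Rank}(W_tQ)\}$ right singular directions of $W_tQ$. Let $Q'$ project onto what remains. Then $\operatorname{Rank}(I-Q')\le r+j$ and $\|Z_tQ'\|\le\xi/2$. By (9), $\|X_t^kQ'\|\le\epsilon-\xi/8$. The same bound holds for $Y_t^kQ'=\Pi_kX_t^kQ'$, and hence for $\bar Y_tQ'$. These norms dominate the tails at rank $r+j$, so the claim follows from (9).

**Step 3: proof of (a).** Let $\rho=\operatorname{Rank}(W_t)$ and $j=\rho-\lfloor\rho/(4\Lambda^2)\rfloor$. Then
$$\operatorname{tail}_j(W_tQ)^2\le\frac{\|W_tQ\|^2}{4\Lambda^2}\le\frac{\xi^2}4.$$
By the claim, the uploads of round $t$ and the broadcast $W_{t+1}$ have rank at most $r+\rho-\lfloor\rho/(4\Lambda^2)\rfloor$. This integer is nondecreasing in $\rho$, and it is smaller than $\rho$ when $\rho\ge4\Lambda^2(r+1)$. Part (a) follows.

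**Step 4: growth of the ranks.** When $\theta<1$, averaging can increase the rank. We show that the growth per round is bounded and that it cannot continue for long.

We use Stechkin's inequality in the form $\operatorname{tail}_j(X)\le\|X\|_*/(2\sqrt j)$. It follows from
$$\sum_{i>j}\sigma_i^2\le\frac1j\Big(\sum_{i\le j}\sigma_i\Big)\Big(\sum_{i>j}\sigma_i\Big)\le\frac{\|X\|_*^2}{4j}.$$
Let $j_t=\max_k\operatorname{Rank}(Y_t^k)$. Then $\|W_{t+1}Q\|_*\le\|\bar Y_tQ\|_*\le\sqrt{j_t}\,\Lambda\xi$. Two applications of the claim give
$$j_{t+1}\le r+\Lambda^2j_t,\qquad j_{t+1}\le r+\operatorname{Rank}(W_{t+1}). \tag{10}$$

**Step 5: a potential function.** Set $J_0=(1+64\Lambda^2)r$ and $J=16\Lambda^2J_0$. Consider the interpolation norm
$$\|X\|_J=\min_{X'}\Big(\|X-X'\|+\frac{\|X'\|_*}{2\sqrt J}\Big).$$
It does not increase under multiplication by an orthogonal projector, and
$$\operatorname{tail}_J(X)\le\|X\|_J\le\|X\|\min\Big\{1,\tfrac12\sqrt{\operatorname{Rank}(X)/J}\Big\}. \tag{11}$$
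Define the convex function $V(X)=\|X-W^\star\|+\|XQ\|_J$, and let $V_t=V(W_t)$. Assumption 1 gives $V(X_t^k)\le cV_t+2b_t$.

Truncation at a high rank barely increases the distance to a low-rank matrix, as is familiar from hard thresholding [9]. We need the following version. If $\|XQ\|\le\Lambda\xi$ and $Y=\Pi X$ is a TSVD of rank above $J_0$, then
$$V(Y)\le V(X)+\xi/8. \tag{12}$$
Indeed, with $E=X-W^\star$,
$$Y-W^\star=\Pi E+(I-\Pi)E(I-Q)-(X-Y)(I-Q).$$
The first two terms are orthogonal, and their sum has norm at most $\|E\|$. The last has norm at most
$$\sqrt r\,\sigma_{J_0+1}(X)\le\sqrt{\frac r{J_0-r}}\;\|XQ\|\le\frac\xi8.$$
Since also $\|YQ\|_J\le\|XQ\|_J$, we obtain (12).

**Step 6: proof of (b).** Call round $t$ *heavy* if $j_t>J+r$. In a heavy round, (9) and (11) show that some client $k$ satisfies
$$\epsilon-\xi/8<\operatorname{tail}_{J+r}(X_t^k)\le\operatorname{tail}_J(X_t^kQ)\le c\|W_tQ\|_J+b_t. \tag{13}$$
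Consider any upload $Y$ of that round. If its rank exceeds $J_0$, then (12) gives $V(Y)\le cV_t+2b_t+\xi/8$. Otherwise $\|YQ\|_J\le\xi/8$ by (11), while (9) and (13) give
$$\|Y-W^\star\|\le cD_t+b_t+\epsilon+\xi/8\le cV_t+2b_t+\xi/4.$$
By convexity, $V(\bar Y_t)\le cV_t+2b_t+3\xi/8$.

Suppose that round $t+1$ is also heavy. Then $\operatorname{Rank}(W_{t+1})>J$ by (10), so (12) applies to the server's truncation. Since $\Gamma\ge2$,
$$V_{t+1}\le(c+2s)V_t+2\zeta+\xi/2\le(1-g)V_t+\tfrac58g\epsilon.$$
Thus $V_t-5\epsilon/8$ contracts by the factor $1-g$ along consecutive heavy rounds. It is always at most $2\Lambda\epsilon$. By (13), it exceeds $3\epsilon/16$ in every heavy round.

Let $\ell=\lceil g^{-1}\ln(11\Lambda)\rceil$. Since $2\Lambda(1-g)^\ell\le2/11<3/16$, no $\ell+1$ consecutive rounds are all heavy. For $t\ge t_0+\ell$, apply (10) from the most recent round that is not heavy. This gives $j_t\le(2\Lambda^2)^\ell(J+r)$, which has the required form $Mr$. ∎

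### D. Proofs of Theorem 1(b) and Theorem 3

In the construction, each of the first $K-1$ clients discards a different part of a low-rank signal. Averaging weakens the remaining parts until the server can discard them too. The last client turns the persistent error into a dense update.

**Step 1: extremal parameters.** Fix $\nu>0$, let $u=\Phi(\nu)$, and let $w$ attain the minimum in (4). Then
$$u^2=\frac{2\theta u}{1+w}+\frac1{w^2}+\frac{\nu^2}{1-w^2}.$$
Stationarity in $w$ gives the first identity below, and substitution gives the second:
$$\theta u=\frac{\nu^2w}{(1-w)^2}-\frac{(1+w)^2}{w^3},\qquad u^2=\frac{\nu^2}{(1-w)^2}-\frac{2+w}{w^3}.$$
Put $x=uw^2$, $y=uw$ and $p=x^{-2}$. Then $0<x<y$ and $u(1-p)y=u^2w-w^{-3}=\theta u$. Hence $(1-p)y=\theta$, so $p\le1$, with equality exactly when $\theta=0$. Moreover,
$$p(u-x)^2+(1-p)(u-y)^2=(1-w)^2\Big(u^2+\frac{2+w}{w^3}\Big)=\nu^2.$$

Take $\nu$ slightly below $\nu_\star$, so that $\nu<\delta u$. Multiply $u,x,y$ by a common factor slightly below one. If $\theta>0$, also replace $p$ by a nearby rational number. We obtain $p=l/d$ with positive integers $l\le d$, and
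$$px^2<1,\qquad v:=\sqrt{p(u-x)^2+(1-p)(u-y)^2}<\delta u. \tag{14}$$
In addition, either $(1-p)y<\theta$, or $\theta=0$ and $p=1$. The pair $(u,v)$ can be made arbitrarily close to $(\Psi,\nu_\star)$.

**Step 2: the instance.** Let $r=d+1$. With diagonal blocks of sizes $1$, $d$ and $n-r$, define the orthonormal matrices
$$U=\operatorname{diag}(1,0,0),\qquad B=\frac{\operatorname{diag}(0,I,0)}{\sqrt d},\qquad F=\frac{\operatorname{diag}(0,0,I)}{\sqrt{n-r}}.$$
Let $K-1$ be a multiple of $d$, to be chosen below. For $k<K$, let $P_k$ be diagonal and supported on the middle block. Its entries are $x/\sqrt d$ at $l$ cyclically consecutive positions starting from $k\bmod d$, and $y/\sqrt d$ at the other positions. Let $P_K=uB+vF$. Then $\|P_k-uB\|=v$ for every $k$.

Set
$$h=\frac{\epsilon u}{1-c},\qquad W^\star=U+hB,\qquad\gamma_k=c\epsilon h\langle P_k,B\rangle .$$
Thus $0\le\gamma_k=O(\epsilon^2)$. All implied constants below are independent of $n$ and $t$.

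Let $\mathcal S$ be the space of matrices whose first row and column vanish. Choose a self-adjoint operator $S_k$, equal to zero on $\mathcal S^\perp$, such that
$$hS_kB=\epsilon\big(uB-(1-\gamma_k)P_k\big),\qquad\|S_k\|_{\rm op}=\|S_kB\|.$$
A scalar multiple of a reflection of $\mathcal S$ has these properties. Define
$$A_kX=cX+S_kX+c\epsilon\big(\langle U,X\rangle P_k+\langle P_k,X\rangle U\big).$$
This operator is self-adjoint and preserves $\mathbb RU\oplus\mathcal S$. By (14), for small $\epsilon$,
$$\|A_k-cI\|_{\rm op}\le(1-c)v/u+O(\epsilon)<s.$$
Hence $H_k=(I-A_k^{1/R})/\eta$ defines a least-squares instance.

Direct substitution gives
$$A_kU=c(U+\epsilon P_k),\qquad (I-A_k)W^\star=(1-c-\gamma_k)(U+\epsilon P_k).$$
If $W_t=\omega U+\Delta$, then (1) becomes
$$X_t^k=\beta_k(U+\epsilon P_k)+A_k\Delta,\qquad\beta_k=c\omega+1-c-\gamma_k. \tag{15}$$

**Step 3: the trajectory.** If $\theta>0$, put $\alpha=0$. If $\theta=0$, fix $\alpha>0$ so small that $2\alpha/(1-c)<1-x$. In both cases write $\alpha'=2\alpha/(1-c)$. We show by induction that, for large $K$ and small $\epsilon$,
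$$W_t=\omega U+\Delta,\qquad0\le\omega\le2,\qquad\Delta\in\mathcal S,\qquad\|\Delta\|\le\alpha\epsilon. \tag{16}$$
This holds for $W_0=0$. Under (16), we have $(1-c)/2\le\beta_k\le1+c$ and $\|A_k\Delta\|\le\alpha'\epsilon\beta_k$. The $U$ component of $X_t^k$ is its strictly largest singular component, so every client retains it.

*Case $\theta>0$.* For $k<K$, the $l$ smallest nonzero singular values of $X_t^k$ have total energy
$$\beta_k^2\epsilon^2px^2<\epsilon^2\|X_t^k\|^2.$$
They are therefore discarded. Let $P_k^y$ be $P_k$ with its entries $x/\sqrt d$ set to zero. However ties are broken,
$$Y_t^k=\beta_k(U+\epsilon P_k'),\qquad0\preceq P_k'\preceq P_k^y .$$
The average of $P_k^y$ over $k<K$ is $(1-p)yB$, and the Frobenius norm is monotone on positive semidefinite matrices. With $\bar\beta=\frac1K\sum_k\beta_k$, the matrix $\bar Y_t-\bar\beta U$ thus lies in $\mathcal S$ and has norm at most
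$$\epsilon\Big((1-p)y+\frac{u+v}K\Big)\max_k\beta_k .$$
Choose $K$ so that the expression in parentheses is below $\theta$. Since $\max_k\beta_k=\bar\beta(1+O(\epsilon^2))$, the norm is below $\theta\epsilon\bar\beta$ for small $\epsilon$. The server therefore broadcasts $\bar\beta U$, which has rank one and satisfies (16).

*Case $\theta=0$.* Write $X_t^k=\omega_kU+\Delta_k$ with $\Delta_k\in\mathcal S$. By (15),
$$|\omega_k-\beta_k|\le\alpha'\epsilon\beta_k,\qquad\|\Delta_k\|\le\epsilon\beta_k(\|P_k\|+\alpha').$$
For small $\epsilon$, all $\omega_k$ lie in $[0,2]$. For $k<K$, we have $\|P_k\|+\alpha'=x+\alpha'<1$, so $\|\Delta_k\|\le\epsilon\omega_k$ and $Y_t^k=\omega_kU$. The $\mathcal S$ component of the average comes only from client $K$ and has norm at most $2\epsilon(u+v+1)/K$. For large $K$, this is at most $\alpha\epsilon$, which gives (16).

**Step 4: error and rank.** By (16), in every round,
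$$\frac{\|W_t-W^\star\|}{\|W^\star\|}\ge\frac{h-\alpha\epsilon}{\sqrt{1+h^2}}=\Big(\frac u{1-c}-\alpha\Big)\epsilon\,\big(1-O(\epsilon^2)\big).$$
Choose $u$ close to $\Psi$, then $\alpha$ small, $K$ large and $\epsilon_0$ small, in this order. This proves Theorem 1(b).

For Theorem 3, let $j=\operatorname{Rank}(Y_t^K)$. We may assume $j\le n-r$. Passing to a submatrix cannot increase $\operatorname{tail}_j$, so the last block of (15) gives
$$\beta_K\epsilon\Big(v\sqrt{1-\frac j{n-r}}-\alpha'\Big)\le\operatorname{tail}_j(X_t^K)\le\epsilon\|X_t^K\|=\beta_K\epsilon\,(1+O(\epsilon)).$$
Consequently,
$$\frac j{n-r}\ge1-\Big(\frac{1+\alpha'+O(\epsilon)}v\Big)^2.$$
With $v$ close to $\nu_\star$ and the same order of choices, the right side exceeds $\phi$. ∎
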